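# A SEGMENT CRITERION FOR LOWER SEMICONTINUITY OF THE SOLUTION MAPPING OF QUASICONVEX ε-VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the solution set of the ε-vector equilibrium problem depends on ε. The bifunction is assumed to be cone-quasiconvex in its second variable and to satisfy standard diagonal and cone-continuity conditions. No concavity in the first variable is assumed. We prove that the solution mapping is lower semicontinuous for every compact convex feasible set if and only if it is so for every line segment, and we express this by an explicit condition on the bifunction. Under that condition, the best modulus of continuity per unit diameter is also determined by segments. For a scalar variational inequality with a continuous operator defined on a whole normed space, it follows that lower semicontinuity for all compact convex sets is equivalent to monotonicity, and to a sharp Lipschitz estimate.

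**Key words:** *ε-vector equilibrium problem, lower semicontinuity, C-quasiconvexity, Lipschitz continuity, monotone variational inequality*

**Mathematics Subject Classification:** *49J40, 49K40, 90C31*

---

## 1 Introduction

Equilibrium problems are usually solved only up to a tolerance, so one wants to know whether a small change of the tolerance can destroy part of the solution set. Upper semicontinuity of the solution mapping follows from compactness and continuity. Lower semicontinuity needs more structure, and this paper identifies that structure for quasiconvex problems. The notion of approximate solution used here goes back to Loridan [16].

Throughout, $X$ is a real Hausdorff topological vector space and $Z\ne\{0\}$ is a real topological vector space with a solid pointed convex cone $C$. We write $a\prec b$ if $b-a\in\operatorname{int}C$, and $a\preceq b$ if $b-a\in\operatorname{cl}C$. For $x,y\in X$, the closed segment joining them is $[x,y]$, and $[x,y]_t:=(1-t)x+ty$.

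Let $D\subset X$ be nonempty and convex, let $f:D\times D\to Z$, and let $\emptyset\neq K\subset D$. For $\varepsilon\in\operatorname{int}C$, the problem is to find $x\in K$ such that
$$
(\varepsilon\text{-VEP})\qquad f(x,y)+\varepsilon\notin-\operatorname{int}C\quad\text{for all }y\in K.
$$
Its solution set is denoted by $\Omega_K(\varepsilon)$.

Kimura, Liou and Yao [13, Theorem 3.11] proved that $\Omega_K$ is lower semicontinuous on $\operatorname{int}C$ when $K$ is compact and convex, the solution sets are nonempty, $f(x,\cdot)$ is $C$-continuous, and $f(\cdot,y)$ is strictly $(-C)$-properly quasiconvex. The last hypothesis means that, for $x\ne x'$ and $0<t<1$,
$$
f(x,y)\prec f([x,x']_t,y)\quad\text{or}\quad f(x',y)\prec f([x,x']_t,y).\tag{1.1}
$$
In [13, Corollary 3.12], nonemptiness is obtained from $C$-quasiconvexity of $f(x,\cdot)$ together with diagonal and continuity conditions. In [13, Theorem 3.10], (1.1) is replaced by convexity of the sets $\{x\in K: f(x,y)\notin z-\operatorname{cl}C\}$, $z\in Z$. That replacement is not sufficient.

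**Example 1.1.** Let $X=Z=\mathbb R$, $C=\mathbb R_+$, $K=[0,2]$ and $f(x,y)=\min\{y,1\}-\min\{x,1\}$. The function $f$ is continuous and monotone in each variable, and $0$ is always a solution. So the hypotheses of [13, Theorem 3.10] hold. However, $\Omega_K(1)=[0,2]$, while $\Omega_K(\varepsilon)=[0,\varepsilon]$ for $\varepsilon<1$.

Later work added perturbations of the data and quantitative estimates. Anh and Khanh [2] used generalized concavity conditions for parametric problems. For scalar problems with $f(\cdot,y)$ concave, Li and Li [15] proved continuity, and Anh, Khanh and Tam [3] proved Hölder continuity, of approximate solutions. Han and Huang [11] and Anh, Duoc and Tam [1] treated vector problems by combining cone concavity with linear scalarization, which relies on convexity of $f(x,K)+C$. See also [4] for Hölder estimates and [20] for nonlinear scalarization. Some of these papers allow noncompact sets or set-valued data, which we do not consider.

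The concavity arguments move a given solution towards one better solution, the same for every $y$. This breaks down already for monotone variational inequalities, whose ε-solution sets need not be convex (see [7] and Example 3.13).

The purpose of this paper is to replace concavity by an exact condition. We allow each $y$ its own direction of improvement, and we merge these directions by a fixed point argument. This gives a criterion (Theorem 3.2) which contains [13, Theorem 3.11] as the case of a constant direction. Under the hypotheses of [13, Corollary 3.12] with (1.1) deleted, we then prove the following.

1. The mapping $\Omega_K$ is lower semicontinuous for all compact convex $K\subset D$ if and only if it is so for all segments, and if and only if an explicit condition (R) holds (Theorem 3.5). Quasiconvexity cannot be omitted (Example 3.8).
2. Under (R), and for any norm on $X$, the best modulus of continuity per unit diameter is determined by segments (Theorem 3.9). A radial inequality gives a sharp Lipschitz estimate (Corollary 3.10).
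3. For vector variational inequalities with a continuous operator on a whole normed space, (R) is equivalent to a one-sided monotonicity property and to the Lipschitz estimate. For scalar problems this property is ordinary monotonicity (Theorem 3.12).

The necessity statements concern all feasible sets at once. For one fixed $K$, we claim only that (R) is sufficient.

Three earlier ideas are close to ours. Zang and Avriel [19] related lower semicontinuity of level sets to the absence of nonglobal local minima. Marcotte and Dussault [18] found descent directions for the gap function of a continuously differentiable monotone variational inequality in $\mathbb R^n$ by solving an auxiliary inequality; lower semicontinuity in that case follows from their work. Finally, the radial inequality of Corollary 3.10 is a derivative-free vector form of the condition $f(x,y)+\langle\nabla_xf(x,y),y-x\rangle\ge0$, used in descent methods by Bigi, Castellani and Pappalardo [5] (see also [6]). To our knowledge, the reduction to segments, the exact modulus and the necessity of monotonicity are new.

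## 2 Preliminaries

Since $\operatorname{cl}C+\operatorname{int}C=\operatorname{int}C$, each of $a\preceq b\prec c$ and $a\prec b\preceq c$ implies $a\prec c$. Also, $a\prec a$ never holds. In particular, $\Omega_K(\varepsilon)\subset\Omega_K(\eta)$ whenever $\varepsilon\preceq\eta$.

**Definition 2.1 ($C$-quasiconvexity, [17]).** A mapping $g:D\to Z$ is *$C$-quasiconvex* if $\{y\in D:g(y)\in z-C\}$ is convex for every $z\in Z$. The empty set is regarded as convex.

**Definition 2.2 ($C$-continuity, [17]).** A mapping $g$ from a topological space into $Z$ is *$C$-continuous at $w$* if, for every $k\in\operatorname{int}C$, we have $g(w)-k\prec g(w')$ for all $w'$ near $w$. It is *$(-C)$-continuous* if $-g$ is $C$-continuous.

**Definition 2.3.** A set-valued mapping $G$ is *lower semicontinuous* (l.s.c.) at $w$ if every open set meeting $G(w)$ meets $G(w')$ for all $w'$ near $w$. It is *upper semicontinuous* (u.s.c.) at $w$ if every open set containing $G(w)$ contains $G(w')$ for all $w'$ near $w$. It is *continuous* if it has both properties.

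**Lemma 2.4 (Fan–Browder, [8, 9]).** *Let $B\subset X$ be nonempty, compact and convex. Let $Q:B\to2^B$ have nonempty convex values, and suppose that $\{u\in B:w\in Q(u)\}$ is open in $B$ for every $w\in B$. Then $u\in Q(u)$ for some $u\in B$.*

For $e\in\operatorname{int}C$, put $\xi_e(z):=\sup\{s\in\mathbb R:z\preceq-se\}$. Up to sign, this is the scalarizing function of [10]. We recall the properties that we need.

**Proposition 2.5.** *The function $\xi_e$ is finite, and the following hold.*

(i) *$\xi_e(z)>s$ if and only if $z\prec-se$, and $\xi_e(z)\ge s$ if and only if $z\preceq-se$.*

(ii) *If $g$ is $C$-continuous, then $\xi_e\circ g$ is upper semicontinuous.*

(iii) *If $g$ is $(-C)$-continuous, then each set $\{w:g(w)\prec z\}$ is open, and $\xi_e\circ g$ is lower semicontinuous.*

(iv) *If $g$ is $C$-quasiconvex, then each set $\{y:g(y)\prec z\}$ is convex.*

*Proof.* For large $s$ we have $-se\prec z\prec se$, so $\xi_e(z)$ is finite. Assertion (i) holds because $\operatorname{int}C$ is open and $\operatorname{cl}C$ is closed.

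For (ii), let $\xi_e(g(w))<s$, and choose $\delta>0$ with $\xi_e(g(w))<s-\delta$. For $w'$ near $w$ we have $g(w)-\delta e\prec g(w')$. This excludes $g(w')\preceq-se$, so $\xi_e(g(w'))<s$.

For (iii), use Definition 2.2 with $k=z-g(w)$, and then (i).

For (iv), if $g(y_1),g(y_2)\prec z$, then both values lie in $z-\delta e-C$ for some $\delta>0$. Hence $g([y_1,y_2])\subset z-\delta e-C\subset z-\operatorname{int}C$. □

**Proposition 2.6.** *The mapping $\Omega_K$ is l.s.c. at $\varepsilon\in\operatorname{int}C$ if and only if every open set meeting $\Omega_K(\varepsilon)$ meets $\Omega_K(s\varepsilon)$ for some $s\in(0,1)$.*

*Proof.* Necessity follows by letting $s\uparrow1$. For sufficiency, note that $s\varepsilon+\operatorname{int}C$ is a neighborhood of $\varepsilon$, and that $\Omega_K(s\varepsilon)\subset\Omega_K(\eta)$ for every $\eta$ in it. □

## 3 Main Results

For $u\in D$ and $\eta\in\operatorname{int}C$, put
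$$
P_K(u,\eta):=\{y\in K:f(u,y)\prec-\eta\}.
$$
A point $u\in K$ belongs to $\Omega_K(\eta)$ exactly when $P_K(u,\eta)=\emptyset$. We first show how points $b(y)$, each satisfying the constraint given by a single $y$, yield one point satisfying all the constraints.

**Lemma 3.1.** *Let $B\subset K$ be nonempty, compact and convex, let $b:K\to B$, and let $\eta\in\operatorname{int}C$. Assume that:*

(i) *$f(\cdot,y)$ is $(-C)$-continuous on $B$ for each $y\in K$;*

(ii) *$b(P_K(u,\eta))$ is convex for each $u\in B$;*

(iii) *$f(b(y),y)\not\prec-\eta$ for each $y\in K$.*

*Then $B\cap\Omega_K(\eta)\ne\emptyset$.*

*Proof.* Suppose not. Then $Q(u):=b(P_K(u,\eta))$ is a nonempty convex subset of $B$ for each $u\in B$. For $w\in B$, the set
$$
\{u\in B:w\in Q(u)\}=\bigcup_{y\in b^{-1}(w)}\{u\in B:f(u,y)\prec-\eta\}
$$
is open in $B$ by (i). Lemma 2.4 gives $u\in Q(u)$. Thus $u=b(y)$ for some $y$ with $f(u,y)\prec-\eta$, contrary to (iii). □

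**Theorem 3.2.** *Let $K\subset D$ be nonempty and compact, and let $\varepsilon\in\operatorname{int}C$. Suppose that, for every open set $V$ meeting $\Omega_K(\varepsilon)$, there are a compact convex set $B\subset K\cap V$ and a mapping $b:K\to B$ such that:*

(i) *$f(\cdot,y)$ is $(-C)$-continuous on $B$ for each $y\in K$;*

(ii) *$b(P_K(u,\eta))$ is convex for all $u\in B$ and $\eta\in\operatorname{int}C$;*

(iii) *$y\mapsto f(b(y),y)$ is $C$-continuous on $K$;*

(iv) *$f(b(y),y)\not\preceq-\varepsilon$ for each $y\in K$.*

*Then $\Omega_K$ is l.s.c. at $\varepsilon$.*

*Proof.* Fix $V$, $B$ and $b$. By (iii), (iv) and Proposition 2.5, the function $y\mapsto\xi_\varepsilon(f(b(y),y))$ is upper semicontinuous and less than $1$ on the compact set $K$. It is therefore bounded above by some $s\in(0,1)$. Lemma 3.1 with $\eta=s\varepsilon$ shows that $V$ meets $\Omega_K(s\varepsilon)$. Now apply Proposition 2.6. □

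**Remark 3.3.** If $B$ is a singleton, (i) and (ii) hold automatically. Under the hypotheses of [13, Theorem 3.11], take $x\in V\cap\Omega_K(\varepsilon)$ and $\hat x\in\Omega_K(\varepsilon/2)$. Let $b$ be the constant $[x,\hat x]_t$, with $t>0$ small. Condition (iv) is immediate if $x=\hat x$, and follows from (1.1) otherwise. So that theorem is a special case of Theorem 3.2.

We now use nonconstant mappings $b$. Consider the following hypotheses, which are those imposed on $f$ in the existence theorem [13, Theorem 3.5].

- **(H1)** $f(x,x)\not\prec0$ for each $x\in D$.
- **(H2)** $f(x,\cdot)$ is $C$-quasiconvex on $D$ for each $x\in D$.
- **(H3)** $f(\cdot,y)$ is $(-C)$-continuous on $D$ for each $y\in D$.
- **(H4)** $f$ is $C$-continuous on $D\times D$.

The next proposition is essentially contained in [13, Theorems 3.5 and 3.8].

**Proposition 3.4.** *Assume* (H1)–(H3). *If $K\subset D$ is nonempty, compact and convex, then $\Omega_K$ is u.s.c. on $\operatorname{int}C$ and has nonempty compact values.*

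*Proof.* Nonemptiness follows from Lemma 3.1 with $B=K$ and $b$ the identity. If $f(x,y)\prec-\varepsilon$, then $f(x,y)\prec-(1+\delta)\varepsilon$ for some $\delta>0$. Hence $f(x',y)\prec-\eta$ for all $x'$ near $x$ and all $\eta\prec(1+\delta)\varepsilon$. The graph of $\Omega_K$ is therefore closed in $\operatorname{int}C\times K$. Since $K$ is compact, the assertions follow. □

The condition that governs lower semicontinuity is the following.

- **(R)** For all $x,y\in D$, $t\in(0,1)$ and $\varepsilon\in\operatorname{int}C$,
$$
f([x,y]_t,y)\preceq-\varepsilon\quad\Longrightarrow\quad f(x,v)\prec-\varepsilon\ \text{ for some }v\in[x,y].
$$

It involves $f(\cdot,y)$ only along segments that end at $y$, and it does not require any superlevel set of $f(\cdot,y)$ to be convex.

**Theorem 3.5.** *Assume* (H1)–(H4). *Then the following are equivalent.*

(a) *For every nonempty compact convex $K\subset D$, the mapping $\Omega_K$ is l.s.c. on $\operatorname{int}C$.*

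(b) *For every segment $L\subset D$, the mapping $\Omega_L$ is l.s.c. on $\operatorname{int}C$.*

(c) *Condition* (R) *holds.*

*In this case, every mapping $\Omega_K$ in* (a) *is continuous with nonempty compact values.*

*Proof.* Clearly (a) implies (b). The last assertion follows from Proposition 3.4.

(c) ⇒ (a). Let $\varepsilon\in\operatorname{int}C$, let $V$ be open, and let $x\in V\cap\Omega_K(\varepsilon)$. The compact set $K-x$ is bounded, so there is $t\in(0,1)$ with
$$
B:=(1-t)x+tK\subset K\cap V.
$$
Put $b(y):=[x,y]_t$. We check the conditions of Theorem 3.2.

Condition (i) follows from (H3). Condition (ii) follows from (H2) and Proposition 2.5(iv), because $b$ is affine. Condition (iii) follows from (H4), because $b$ is continuous. If (iv) failed at some $y\in K$, then (R) would give $v\in[x,y]\subset K$ with $f(x,v)\prec-\varepsilon$. This is impossible, since $x\in\Omega_K(\varepsilon)$. Hence $\Omega_K$ is l.s.c. at $\varepsilon$.

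(b) ⇒ (c). Suppose that (R) fails. Then there are $x,y,t,\varepsilon$ with
$$
x\in\Omega_{[x,y]}(\varepsilon)\quad\text{and}\quad f([x,y]_t,y)\preceq-\varepsilon.\tag{3.1}
$$
By (H1), $x\ne y$. For $r,\rho\in[0,1]$, put
$$
p(r):=[x,y]_r,\qquad \varphi(r,\rho):=\xi_\varepsilon\big(f(p(r),p(\rho))\big),\qquad
\psi(r):=\max\Big\{0,\ \max_{r\le\rho\le1}\varphi(r,\rho)\Big\}.
$$
By Proposition 2.5, $\varphi$ is upper semicontinuous on $[0,1]^2$, each $\varphi(\cdot,\rho)$ is lower semicontinuous, and $\varphi(r,r)\le0$. In particular, the inner maximum is attained.

We first show that $\psi$ is continuous. It is upper semicontinuous because $\varphi$ is upper semicontinuous on the compact triangle $0\le r\le\rho\le1$. Lower semicontinuity is clear at points where $\psi=0$. If $\psi(r)>0$, then $\psi(r)=\varphi(r,\rho)$ for some $\rho>r$. For $r'$ near $r$ we have $\psi(r')\ge\varphi(r',\rho)$, which gives lower semicontinuity at $r$.

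By (3.1), $\psi(0)\le1\le\psi(t)$. Let $\alpha$ be the least number in $[0,t]$ such that $\psi\ge1/2$ on $[\alpha,t]$. By continuity $\alpha<t$, and either $\alpha=0$ or $\psi(\alpha)=1/2$. In both cases $\psi(\alpha)\le\psi(t)$. Consequently,
$$
s:=\min_{[\alpha,t]}\psi\ge\tfrac12
$$
is attained at some $r_0\in[\alpha,t)$. Put $L:=[p(\alpha),y]$.

We claim that $p(r_0)\in\Omega_L(s\varepsilon)$. For $\rho\ge r_0$ we have $\varphi(r_0,\rho)\le s$, with equality at some $\rho_1>r_0$. Suppose that $\varphi(r_0,\rho_2)>s$ for some $\rho_2\in[\alpha,r_0)$. Then $p(\rho_1)$ and $p(\rho_2)$ lie in the convex set $P_L(p(r_0),s\varepsilon/2)$. So does $p(r_0)$, which contradicts (H1). This proves the claim.

On the other hand, each $r\in[\alpha,t)$ satisfies $\varphi(r,\rho)\ge s$ for some $\rho\in[r,1]$. Hence $p(r)\notin\Omega_L(s'\varepsilon)$ whenever $0<s'<s$. The set $p([\alpha,t))$ is open in $L$ and contains $p(r_0)$. By Proposition 2.6, $\Omega_L$ is not l.s.c. at $s\varepsilon$, so (b) fails. □

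**Remark 3.6.** Apply (1.1) with $x'=y$. By (H1), the second alternative is impossible when $f([x,y]_t,y)\preceq-\varepsilon$. So (1.1) implies (R), with $v=y$, and Theorem 3.5 contains [13, Corollary 3.12]. Example 1.1 shows that (R) does not follow from (H1)–(H4).

Recall that a real function $h$ is *semistrictly quasiconcave* if $h([x,y]_t)>\min\{h(x),h(y)\}$ whenever $h(x)\ne h(y)$ and $0<t<1$.

**Corollary 3.7.** *Let $Z=\mathbb R^m$ and $C=\mathbb R^m_+$, and let $K$ be nonempty, compact and convex. Let $f=(f_1,\dots,f_m)$ be continuous on $K\times K$, with $f(y,y)\in C$ for all $y\in K$. If each $f_i(x,\cdot)$ is quasiconvex and each $f_i(\cdot,y)$ is semistrictly quasiconcave, then $\Omega_K$ is continuous on $\operatorname{int}C$.*

*Proof.* Hypotheses (H1)–(H4) hold with $D=K$. A continuous semistrictly quasiconcave function is quasiconcave [12]. Suppose that $f_i([x,y]_t,y)\le-\varepsilon_i<0$ for all $i$. Since $f_i(y,y)\ge0$, quasiconcavity gives $f_i(x,y)<f_i(y,y)$. Semistrictness then gives $f_i(x,y)<f_i([x,y]_t,y)\le-\varepsilon_i$. Thus (R) holds with $v=y$. □

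In Corollary 3.7 the sets $f(x,K)+C$ need not be convex, so linear scalarization is not available. An instance is $f(x,y)=(y-x,\ x^2-y^2)$ on $K=[0,1]$.

The next example shows that (H2) cannot be omitted from Theorem 3.5, even when $f(\cdot,y)$ is affine.

**Example 3.8.** Let $D=[-1,1]\times[0,1]$, $C=\mathbb R^2_+$, and
$$
f(x,y)=\big(y_1(x_1-y_1),\ 2(y_2-x_2)\big).
$$
Then (H1), (H3) and (H4) hold. Also $f([x,y]_t,y)=(1-t)f(x,y)$, so (R) holds.

We check (b). Let $L\subset D$ be a segment, and let $q$ be an endpoint with the least second coordinate. Take $x\in\Omega_L(\varepsilon)$ and $u=[x,q]_t$, where $0<t<1$. Suppose that $f(u,y)\prec-(1-t)\varepsilon$ for some $y\in L$. Then $y_2<u_2$, so $u=[x,y]_r$ for some $r\in[t,1)$. This gives $f(x,y)=f(u,y)/(1-r)\prec-\varepsilon$, a contradiction. Hence $u\in\Omega_L((1-t)\varepsilon)$, and $\Omega_L$ is l.s.c. by Proposition 2.6.

Nevertheless (a) fails. Optimizing over $y_1$ and $y_2$ separately, we find
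$$
\Omega_D(\varepsilon)=\{x\in D:1+|x_1|\le\varepsilon_1\ \text{ or }\ 2x_2\le\varepsilon_2\}.
$$
So $(0,1)\in\Omega_D((1,1))$, whereas $\Omega_D((s,s))=[-1,1]\times[0,s/2]$ for $0<s<1$.

We turn to quantitative estimates. Fix a norm $\|\cdot\|$ on $X$. It need not induce the topology of $X$, so weakly compact sets are allowed when (H3) holds for the weak topology. Diameters and distances refer to this norm. Write
$$
\operatorname{ex}(A,A'):=\sup_{a\in A}\operatorname{dist}(a,A'),\qquad d_H(A,A'):=\max\{\operatorname{ex}(A,A'),\operatorname{ex}(A',A)\}.
$$
For $\varepsilon,\eta\in\operatorname{int}C$, define
$$
\theta(\varepsilon,\eta):=\sup\big\{t\in(0,1):\ x\in\Omega_{[x,y]}(\varepsilon)\text{ and }f([x,y]_t,y)\prec-\eta\ \text{ for some }x,y\in D\big\},
$$
with $\sup\emptyset:=0$.

**Theorem 3.9.** *Assume* (H1)–(H3), *and let $\varepsilon,\eta\in\operatorname{int}C$. For every nonempty compact convex $K\subset D$ of finite diameter,*
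$$
\operatorname{ex}\big(\Omega_K(\varepsilon),\Omega_K(\eta)\big)\le\theta(\varepsilon,\eta)\operatorname{diam}K.\tag{3.2}
$$
*If* (R) *also holds, then no smaller nonnegative constant is valid in* (3.2) *for all segments $K\subset D$.*

*Proof.* By Proposition 3.4, $\Omega_K(\eta)\neq\emptyset$. So (3.2) is trivial if $\theta(\varepsilon,\eta)=1$.

Otherwise, let $\theta(\varepsilon,\eta)<t<1$ and $x\in\Omega_K(\varepsilon)$. For every $y\in K$ we have $x\in\Omega_{[x,y]}(\varepsilon)$, and hence $f([x,y]_t,y)\not\prec-\eta$. Apply Lemma 3.1 with $B=(1-t)x+tK$ and $b(y)=[x,y]_t$. It gives $z\in K$ with $[x,z]_t\in\Omega_K(\eta)$. This point is within $t\operatorname{diam}K$ of $x$. Letting $t\downarrow\theta(\varepsilon,\eta)$ proves (3.2).

Now assume (R), and let $t,x,y$ be as in the definition of $\theta$. Put $L=[x,y]$, and note that $x\ne y$ by (H1). For $0\le r<t$, the point $[x,y]_t$ lies strictly between $[x,y]_r$ and $y$. By (R), $[x,y]_r\notin\Omega_L(\eta)$. Therefore $\operatorname{dist}(x,\Omega_L(\eta))\ge t\operatorname{diam}L$, although $x\in\Omega_L(\varepsilon)$. Taking the supremum over $t$ completes the proof. □

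For $\varepsilon,\eta\in\operatorname{int}C$, put
$$
\sigma(\varepsilon,\eta):=\max\{s\in(0,1]:s\varepsilon\preceq\eta\text{ and }s\eta\preceq\varepsilon\}.
$$

**Corollary 3.10.** *Assume* (H1)–(H3). *Suppose that, for all $x,y\in D$ and $t\in(0,1)$,*
$$
f([x,y]_t,y)\prec0\quad\Longrightarrow\quad(1-t)f(x,y)\preceq f([x,y]_t,y).\tag{3.3}
$$
*Then* (R) *holds. Moreover, for every nonempty compact convex $K\subset D$ of finite diameter and all $\varepsilon,\eta\in\operatorname{int}C$,*
$$
d_H\big(\Omega_K(\varepsilon),\Omega_K(\eta)\big)\le\big(1-\sigma(\varepsilon,\eta)\big)\operatorname{diam}K.\tag{3.4}
$$

*Proof.* If $f([x,y]_t,y)\preceq-\varepsilon$, then (3.3) gives $f(x,y)\preceq-\varepsilon/(1-t)\prec-\varepsilon$. This proves (R).

Write $\sigma=\sigma(\varepsilon,\eta)$, and let $1-\sigma<t<1$. If $f([x,y]_t,y)\prec-\eta$, then
$$
(1-t)f(x,y)\prec-\eta\preceq-\sigma\varepsilon\preceq-(1-t)\varepsilon,
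$$
so $x\notin\Omega_{[x,y]}(\varepsilon)$. Hence $\theta(\varepsilon,\eta)\le1-\sigma$. The same bound holds for $\theta(\eta,\varepsilon)$, and Theorem 3.9 applies. □

**Remark 3.11.** Suppose that $Z$ is normed and that $C$ contains the closed balls of radius $r>0$ about $\varepsilon$ and $\eta$. Then $\sigma(\varepsilon,\eta)\ge r/(r+\|\varepsilon-\eta\|)$. So (3.4) is a local Lipschitz estimate with constant $(\operatorname{diam}K)/r$.

For $Z=\mathbb R$ and $C=\mathbb R_+$, the estimate reads
$$
d_H\big(\Omega_K(\varepsilon),\Omega_K(\eta)\big)\le\frac{|\varepsilon-\eta|}{\max\{\varepsilon,\eta\}}\operatorname{diam}K.
$$
Equality holds for $f(x,y)=y-x$, $K=[0,1]$ and $\eta<\varepsilon=1$.

Condition (3.3) holds if $f(\cdot,y)$ is $C$-concave and $f(y,y)\in C$. It still holds after adding a term $T(x)(y-x)$, where each $T(x):X\to Z$ is linear and $0\preceq(T(u)-T(x))(u-x)$ for all $u,x\in D$.

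For variational inequalities on the whole space, lower semicontinuity already forces the Lipschitz estimate.

**Theorem 3.12.** *Let $X$ and $Z$ be normed spaces, and let $T$ be a norm-continuous mapping from $X$ into the bounded linear operators from $X$ to $Z$. Put $D=X$ and $f(x,y)=T(x)(y-x)$. Then the following are equivalent.*

(a) *$\Omega_K$ is l.s.c. on $\operatorname{int}C$ for every nonempty compact convex $K\subset X$.*

(b) *For all $x,u\in X$, the relation $T(u)(u-x)\prec0$ implies $T(x)(u-x)\preceq T(u)(u-x)$.*

(c) *Estimate* (3.4) *holds for every nonempty compact convex $K\subset X$ and all $\varepsilon,\eta\in\operatorname{int}C$.*

*If $Z=\mathbb R$ and $C=\mathbb R_+$, these conditions hold if and only if $T$ is monotone.*

*Proof.* Hypotheses (H1)–(H4) are satisfied.

(a) ⇒ (b). By Theorem 3.5, (R) holds. Put $d=u-x$ and $w=T(u)d$, and suppose that $w\prec0$. For $r>0$, let $y=u+rd$ and $\varepsilon=-rw\in\operatorname{int}C$. Then $u=[x,y]_{1/(1+r)}$ and $f(u,y)=-\varepsilon$. By (R), there is $\rho\in[0,1+r]$ with $\rho\,T(x)d\prec rw$. Since $w\prec0$, we must have $\rho>0$. Hence
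$$
T(x)d\prec\frac r\rho\,w\preceq\frac r{1+r}\,w.
$$
Letting $r\to\infty$ gives $T(x)d\preceq w$.

(b) ⇒ (c). For $u=[x,y]_t$ we have
$$
f(u,y)=\frac{1-t}{t}\,T(u)(u-x),\qquad(1-t)f(x,y)=\frac{1-t}{t}\,T(x)(u-x).
$$
So (b) gives (3.3), and Corollary 3.10 applies.

(c) ⇒ (a). This follows because $\sigma(\varepsilon,\eta)\to1$ as $\eta\to\varepsilon$.

In the scalar case, monotonicity clearly implies (b). Conversely, suppose that $T(u)(u-x)<T(x)(u-x)$. If the left side is negative, then (b) fails. Otherwise $T(x)(x-u)<0$, and (b) fails with $x$ and $u$ interchanged. □

**Example 3.13.** Let $\tau(r)=\min\{1,\max\{0,4r-1\}\}$, $T(x)=(\tau(x_1),\tau(x_2))$ and $K=[0,1]^2$, and take $f(x,y)=\langle T(x),y-x\rangle$. The operator $T$ is continuous and monotone, so (3.4) holds. Here
$$
\Omega_K(\varepsilon)=\{x\in K:x_1\tau(x_1)+x_2\tau(x_2)\le\varepsilon\}.
$$
The set $\Omega_K(3/4)$ contains $(3/4,1/4)$ and $(1/4,3/4)$, but not their midpoint. Thus $f(\cdot,0)$ is not even quasiconcave, and no result that assumes concavity, quasiconcavity or (1.1) in the first variable applies.

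**Remark 3.14.** The implication (b) ⇒ (c) in Theorem 3.12 remains valid on any convex set $D$, with the same proof. The necessity of monotonicity uses $D=X$. For instance, $T(x)=3-x$ on $D=[0,1]$ is not monotone but satisfies (R).

For scalar monotone problems, norm compactness can also be relaxed. Let $K$ be a nonempty bounded closed convex set in a reflexive Banach space. Let $T:K\to X^*$ be monotone and continuous on finite-dimensional sections. Fix $x\in\Omega_K(\varepsilon)$ and $t\in(0,1)$. The operator $z\mapsto T([x,z]_t)$ has the same two properties, so its variational inequality on $K$ has a solution $z$ by [14, Chapter III, Theorem 1.4]. For $u=[x,z]_t$ and all $y\in K$,
$$
\langle Tu,y-u\rangle\ge\langle Tu,z-u\rangle=(1-t)\langle Tu,z-x\rangle\ge(1-t)\langle Tx,z-x\rangle\ge-(1-t)\varepsilon.
$$
Hence $u\in\Omega_K((1-t)\varepsilon)$, and (3.4) follows.

Finally, we allow the data to vary together with the tolerance. Convexity and (R) are needed only for the unperturbed problem.

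**Theorem 3.15.** *Let $\Lambda$ be a topological space, $\lambda_0\in\Lambda$, $M:\Lambda\to2^D$ and $F:D\times D\times\Lambda\to Z$. Denote by $\Omega(\varepsilon,\lambda)$ the solution set of ε-VEP with data $M(\lambda)$ and $F(\cdot,\cdot,\lambda)$. Assume that:*

(i) *$M$ is continuous at $\lambda_0$, and $K:=M(\lambda_0)$ is nonempty, compact and convex;*

(ii) *$F$ is $C$-continuous at each point of $K\times K\times\{\lambda_0\}$;*

(iii) *$f:=F(\cdot,\cdot,\lambda_0)$ satisfies* (H1)–(H3) *and* (R) *on $K$.*

*Then $\Omega$ is l.s.c. at $(\varepsilon,\lambda_0)$ for every $\varepsilon\in\operatorname{int}C$.*

*Proof.* By (ii), (H4) holds on $K$. Let $V$ be an open set meeting $\Omega_K(\varepsilon)$. By Theorem 3.5 and Proposition 2.6, there are $\gamma\in(0,1/2)$ and $u\in V\cap\Omega_K((1-2\gamma)\varepsilon)$.

For each $y\in K$, choose open neighborhoods $U_y$, $W_y$, $N_y$ of $u$, $y$, $\lambda_0$ such that
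$$
f(u,y)-\gamma\varepsilon\prec F(u',y',\lambda)\quad\text{for all }(u',y',\lambda)\in U_y\times W_y\times N_y.
$$
Cover $K$ by $W_{y_1},\dots,W_{y_n}$. For $\lambda$ near $\lambda_0$, we have $\lambda\in\bigcap_iN_{y_i}$ and $M(\lambda)\subset\bigcup_iW_{y_i}$, and there is a point $u'\in M(\lambda)\cap V\cap\bigcap_iU_{y_i}$.

Let $\eta$ belong to the neighborhood $(1-\gamma)\varepsilon+\operatorname{int}C$ of $\varepsilon$. If $F(u',y',\lambda)\prec-\eta$ for some $y'\in M(\lambda)$, then for some $i$,
$$
f(u,y_i)\prec\gamma\varepsilon-\eta\prec-(1-2\gamma)\varepsilon.
$$
This contradicts the choice of $u$. Hence $u'\in V\cap\Omega(\eta,\lambda)$. □

**Remark 3.16.** Under the hypotheses of Corollary 3.10, the dependence on the data is quantitative. Let $\Omega'(\varepsilon)$ be the solution set for arbitrary data $K'\subset X$ and $f':K'\times K'\to Z$, and let $\gamma\in(0,1)$. Suppose that $d_H(K,K')<\delta$, and that $f(x,y)-\gamma\varepsilon\preceq f'(x',y')$ whenever $x,y\in K$ and $x',y'\in K'$ satisfy $\|x-x'\|<\delta$ and $\|y-y'\|<\delta$. Then every point of $K'$ at distance less than $\delta$ from $\Omega_K((1-\gamma)\varepsilon)$ belongs to $\Omega'(\varepsilon)$. By (3.4),
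$$
\operatorname{ex}\big(\Omega_K(\varepsilon),\Omega'(\varepsilon)\big)\le\gamma\operatorname{diam}K+\delta.
$$
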